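# Deletion-Robust Submodular Maximization with One Coin per Element

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must the greedy algorithm be changed before it withstands $d$ adversarial deletions? Kazemi, Zadimoghaddam and Karbasi showed that a core-set of size $O(k+d\log k/\delta^2)$ preserves a $(1/2-\delta)$-approximation for monotone submodular maximization under a cardinality constraint $k$. Their proof and its later refinement both sample from pools of candidates. We give a short proof without pools. After setting aside the $d+1$ best singletons, we run the greedy algorithm and store each of its choices. We accept a choice only with probability proportional to one plus the number already accepted. All the original bounds on approximation, size and queries follow. The same method gives their streaming theorem and raises their distributed guarantee from $0.218-\delta$ to $0.279-\delta$.

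## 1. Introduction

A summary of a dataset is often computed before one knows which records will be withdrawn, for example for reasons of privacy or fairness. Deletion-robust submodular maximization models this in two stages. First an algorithm stores a small core-set. Then up to $d$ elements are deleted, and $k$ of the stored survivors must compete with the best $k$ survivors in the whole ground set $V$.

The main theorem of Kazemi et al. (2017, Theorem 1) achieves an expected approximation of $1/2-\delta$ with a core-set of at most $O(k+d\log k/\delta^2)$ elements. Its two stages use $O((k+\log k/\delta)|V|)$ and $O((k+d\log k/\delta^2)\log k/\delta)$ queries.

Existing proofs draw each element of a tentative solution from a pool. They must control the gains within a pool, the total size of the pools, and how much of each pool the adversary can delete. We instead toss at most one coin for each element. Each deleted element then causes an expected loss of $O(\delta/d)$ times the optimum, and we add up $d$ such terms.

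**Our contributions:** We obtain the following results with self-contained proofs.

- Centralized setting: We prove every guarantee of the main theorem, for a simpler pair of algorithms, from two short lemmas. Remark 1 also recovers the approximation guarantee of the original pair.
- Streaming setting: Coins replace the buckets, and no stored element is re-evaluated during the stream.
- Distributed setting: An element that is not stored has no effect on the run. The standard random-partition argument therefore applies directly and gives a better constant.

Table 1 lists the bounds. Our aim is the simplicity of the proof. The worst-case centralized and streaming core-sets of Zhang et al. (2022) are smaller than ours by a factor $1/\delta$ in the term involving $d$.

Table 1: Guarantees against $d$ deletions, where $m$ is the number of machines.

| Source | Setup | Approx. | Worst-case core-set size |
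| --- | --- | --- | --- |
| Kazemi et al. (2017) | Centralized | $1/2-\delta$ | $O(k+d\log k/\delta^2)$ |
| Zhang et al. (2022) | Centralized | $1/2-\delta$ | $O(k+d\log k/\delta)$ |
| Theorem 1 | Centralized | $1/2-\delta$ | $O(k+d\log k/\delta^2)$ |
| Kazemi et al. (2017) | Streaming | $1/2-\delta$ | $O(k\log k/\delta+d\log^2 k/\delta^3)$ |
| Zhang et al. (2022) | Streaming | $1/2-\delta$ | $O(k\log k/\delta+d\log k/\delta^2)$ |
| Theorem 2 | Streaming | $1/2-\delta$ | $O(k\log k/\delta+d\log k/\delta^3)$ |
| Kazemi et al. (2017) | Distributed | $0.218-\delta$ | $O(m(k+d\log k/\delta^2))$ |
| Theorem 3 | Distributed | $0.279-\delta$ | $O(m(k+d\log k/\delta^2))$ |

## 2. Related Work

Nemhauser et al. (1978) proved that GREEDY, which adds an element of largest marginal gain $k$ times, attains a $1-1/e$ fraction of the best value of a non-negative monotone submodular function on sets of size at most $k$. Badanidiyuru et al. (2014) obtained $1/2-\delta$ in one pass by guessing a threshold near $\mathrm{OPT}/(2k)$. Our second stage is their sieve, and Lemma 1 is their argument with an extra term for deleted elements. Mirrokni and Zadimoghaddam (2015) and Barbosa et al. (2015) analyzed GREEDY on random partitions, and Section 4.3 follows the latter.

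Kazemi et al. (2017) group elements into buckets of nearly equal gain and sample uniformly from the large buckets. We take from them the reserve of $d+1$ best singletons and the plan of completing a surviving partial solution by a threshold scan. Dütting et al. (2022) extended the bucket method to matroids.

The closest work, and the simplest earlier proof we know, is that of Zhang et al. (2022, Theorem 9). They form disjoint greedy pools, the $i$-th of size about $d/(\epsilon i)$, and sample from each with probability inversely proportional to the gain. Their robustness analysis has four parts: an importance-sampling lemma, monotonicity of the sampled gains, an argument charging deletions across pools, and a transfer to supersets (their Lemmas 5 and 10–12). A sieve then extracts the solution. Dütting et al. (2026) use the same sampling rule in a dynamic setting.

We borrow from Zhang et al. the harmonic rate and the observation that the $i$-th greedy gain is at most $1/i$ of the value collected. Our centralized proof needs no pools, no importance sampling and no charging across pools. It adds one application of Markov's inequality. Our streaming coin adapts their inverse-gain weighting.

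Keeping each greedy choice with a *fixed* probability amounts to running GREEDY on a subsample, as in Feldman et al. (2017). Here the probability increases, and the rejected choices are stored.

## 3. Problem Definition

Let $f:2^V\to\mathbb R_{\ge0}$ be given by a value oracle, and write $\Delta(e|X)=f(X\cup\{e\})-f(X)$. We assume that $f$ is monotone and submodular, so $\Delta(e|X)\ge\Delta(e|Y)\ge0$ for all $e$ and all $X\subseteq Y$. We may assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$.

As in Kazemi et al. (2017), the adversary chooses $D\subseteq V$ with $|D|\le d$ without seeing the random bits, so we treat $D$ as fixed. Elements outside $D$ *survive*. The first stage computes a core-set $C$ without knowing $D$. The second stage returns $S\subseteq C\setminus D$ with $|S|\le k$, which is compared with
$$\mathrm{OPT}=f(S^*)=\max_{X\subseteq V\setminus D,\ |X|\le k}f(X).$$
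We assume $d\ge1$, since otherwise GREEDY or the ordinary sieve suffices. We take $0<\delta<1/2$ and set $\epsilon=\delta/4$. In asymptotic bounds, $\log k$ stands for $\log(2k)$.

For a sequence $A=(a_1,\dots,a_t)$ of distinct elements, the *weight* of $a_i$ is $w(a_i)=\Delta(a_i|\{a_1,\dots,a_{i-1}\})$. We extend $w$ additively, so $w(A)=f(A)$. For every set $X$,
$$f(X\cup A)\le f(X)+w(A\setminus X).\tag{1}$$
To see this, add the elements of $A\setminus X$ to $X$ in order. Each joins a set containing all its predecessors in $A$, so it gains at most its weight.

## 4. Robustness and Cardinality Constraint

A deleted element harms a greedy run only if it was accepted, because only then can it make other elements look redundant. We therefore accept each candidate with a small probability and keep the rejected candidates as spares. The next example suggests the right probability.

**Example 1** *Let $f(X)=|X|$ on a large ground set. If each greedy choice is accepted with probability $\epsilon/d$, then with probability at least $1-\epsilon$ no deleted element is accepted. However, about $kd/\epsilon$ elements are stored. This is too cautious: the $i$-th accepted element carries only $1/i$ of the value so far, so we can afford $i$ times the risk. The waiting times then form a harmonic sum.*

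### 4.1 Centralized Algorithm

COIN-GREEDY builds the core-set as an ordered list. After the deletions, SIEVE is run on what remains of the list. It never evaluates $f$ on a deleted element.

---
**Algorithm 1:** COIN-GREEDY

1. Let $H$ be the $d+1$ elements of largest singleton value (all of $V$ if there are fewer). Set $A=B=\emptyset$ and $N=\lceil d(1+\ln k)/\epsilon^2\rceil$.
2. While $|A|<k$, $|B|<N$ and $A\cup B\cup H\ne V$:
   - Choose $e\notin A\cup B\cup H$ maximizing $\Delta(e|A)$.
   - With probability $\min\{1,\epsilon(|A|+1)/d\}$, append $e$ to $A$. Otherwise put it in $B$.
3. Return the list $C$ consisting of $A$, in order, followed by $B\cup H$.

---
**Algorithm 2:** SIEVE

1. Let $M$ be the largest singleton value in $C\setminus D$. Return $\emptyset$ if there is no positive one.
2. For each integer power $\tau$ of $1+\epsilon$ in $[M/(4k),M]$, start from $S_\tau=\emptyset$ and *scan* $C\setminus D$ in order: add $e$ whenever $|S_\tau|<k$ and $\Delta(e|S_\tau)\ge\tau$.
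3. Return the most valuable $S_\tau$.

---

**Theorem 1** *COIN-GREEDY and SIEVE have the following guarantees.*

- *The output $S\subseteq V\setminus D$ satisfies $|S|\le k$ and $\mathbb E[f(S)]\ge(\frac12-\delta)\mathrm{OPT}$.*
- *In every run, the core-set has $O(k+d\log k/\delta^2)$ elements.*
- *In every run, the two algorithms make $O(k|V|)$ and $O((k+d\log k/\delta^2)\log k/\delta)$ queries, respectively.*

**Proof** We have $|C|\le k+N+d+1$. COIN-GREEDY recomputes gains only when $A$ grows, and SIEVE makes $O(\log k/\epsilon)$ scans. This proves the last two claims.

For the first claim, we begin with a deterministic statement about a scan of any list.

**Lemma 1** *Let $0<\tau\le\mathrm{OPT}/(2k)$. Let a list $C$ begin with a sequence $P$ of at most $k$ elements, each of weight at least $\tau$. Suppose that $f(P)\ge k\tau$, or that $\Delta(e|P)<\tau$ for all $e\in V\setminus C$. Then the scan of $C\setminus D$ satisfies*
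$$f(S_\tau)+w(P\cap D)\ge k\tau .$$

**Proof** When the scan reaches an element of $P\setminus D$, it holds only predecessors of that element, so it takes it. By (1), the set $U=S_\tau\cup P$ therefore has $f(U)\le f(S_\tau)+w(P\cap D)$.

It remains to show $f(U)\ge k\tau$. This is clear if $|S_\tau|=k$ or $f(P)\ge k\tau$. Otherwise every survivor $e$ has $\Delta(e|U)<\tau$. For $e\notin C$ this follows from the hypothesis. For $e\in C$, the scan had room, so it either took $e$ or found its gain below $\tau$. Hence
$$2k\tau\le\mathrm{OPT}\le f(U)+\sum_{e\in S^*}\Delta(e|U)\le f(U)+k\tau.\qquad∎$$

Next we analyze the coins. Let $L=w(A\cap D)$ be the deleted weight, and say that the run *overflows* if it ends with $|B|=N$.

**Lemma 2** *We have $\mathbb E[L]\le3\epsilon\,\mathrm{OPT}$, and the run overflows with probability at most $\epsilon$.*

**Proof** Suppose that $e$ is chosen, with gain $g$, when $i-1$ elements have been accepted. Each of those was preferred to $e$ earlier, so each has weight at least $g$. Also $g\le f(\{e\})\le\mathrm{OPT}$, because some element of $H$ survives. Thus, with $A$ denoting the final sequence,
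$$i\,g\le f(A)+\mathrm{OPT}\le L+2\,\mathrm{OPT},$$
where the last step is (1) with $X=A\setminus D$.

The element $e$ receives at most one coin, which accepts it with probability at most $\epsilon i/d$. Both $i$ and $g$ are determined before that coin is tossed. So each $e\in D$ contributes at most $\frac{\epsilon}{d}(\mathbb E[L]+2\,\mathrm{OPT})$ to $\mathbb E[L]$. Summing over $D$ gives $\mathbb E[L]\le\epsilon(\mathbb E[L]+2\,\mathrm{OPT})$, and the first claim follows since $\epsilon\le1/3$.

While $|A|=i-1$, each coin accepts with probability $\min\{1,\epsilon i/d\}$. The expected number of rejections in that period is therefore at most $d/(\epsilon i)$. So $\mathbb E|B|\le\sum_{i=1}^k d/(\epsilon i)\le\epsilon N$, and Markov's inequality gives the second claim. ∎

We now combine the lemmas, assuming $\mathrm{OPT}>0$. Let $\tau^*$ be the largest integer power of $1+\epsilon$ that is at most $\mathrm{OPT}/(2k)$. Since $H$ contains a best surviving singleton, $M\le\mathrm{OPT}\le kM$. Hence SIEVE tries $\tau^*$.

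Let $P$ be the longest prefix of $A$ whose weights are all at least $\tau^*$. If the run does not overflow, the hypothesis of Lemma 1 holds. It is vacuous when $C=V$, and otherwise $|A|=k$. In that case, if $P=A$ then $f(P)\ge k\tau^*$. If $P\neq A$, the element after $P$ had gain below $\tau^*$ with respect to $P$ and was preferred to every $e\notin C$.

Consequently,
$$f(S)+L\ \ge\ k\tau^*\ \ge\ \tfrac{1-\epsilon}{2}\,\mathrm{OPT}\qquad\text{in every run that does not overflow.}\tag{2}$$
By Lemma 2,
$$\mathbb E[f(S)]\ge\Big(\tfrac{(1-\epsilon)^2}{2}-3\epsilon\Big)\mathrm{OPT}\ge\big(\tfrac12-4\epsilon\big)\mathrm{OPT}=\big(\tfrac12-\delta\big)\mathrm{OPT}.\qquad∎$$

This completes the proof of the main theorem. It also shows that the *expected* size of the core-set is $O(k+d\log k/\delta)$.

**Remark 1** Lemma 1 also gives the approximation guarantee for Algorithms 1 and 2 of Kazemi et al. (2017), with their choice $\epsilon=2\delta/3$. In their notation, let $P=\bigcup_{\tau\ge\tau^*}A_\tau$ in order of insertion, and let $C$ be $P$ followed by their set $B$. Their $S_{\tau^*}$ is the scan of $C\setminus D$. If $|P|<k$, every element of gain at least $\tau^*$ with respect to $P$ has been stored in $B$, so Lemma 1 applies.

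Each element of $P$ is uniform in a pool whose gains agree within a factor $1+\epsilon$, and of which at most an $\epsilon$ fraction is deleted. Hence
$$\mathbb E[w(P\cap D)]\le\tfrac{\epsilon(1+\epsilon)}{1-\epsilon}\,\mathbb E[w(P\setminus D)]\le\tfrac{\epsilon(1+\epsilon)}{1-\epsilon}\,\mathbb E[f(S_{\tau^*})].$$
Lemma 1 now gives $\mathbb E[f(S_{\tau^*})]\ge\frac{1-\epsilon}{1+\epsilon^2}k\tau^*\ge\frac{1-3\epsilon}{2}\mathrm{OPT}$.

### 4.2 Streaming Algorithm

In a stream, the gains do not arrive in decreasing order. We therefore keep a separate pair $A_\tau,B_\tau$ for each integer power $\tau$ of $1+\epsilon$, and use $\tau$ to set the bias of the coin. All sets start empty, and only nonempty ones are stored. Let $N'=\lceil5d/\epsilon^2\rceil$.

---
**Algorithm 3:** COIN-STREAMING

Insert each arriving element into $H$. Whenever $|H|=d+2$:

1. Remove from $H$ an element $e$ of least singleton value. Let $h$ be the least singleton value remaining in $H$.
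2. Discard all pairs $A_\tau,B_\tau$ with $\tau<h/(4k)$.
3. For each power $\tau\in[h/(4k),h]$, let $g=\Delta(e|A_\tau)$. If $g\ge\tau$, $f(A_\tau)<k\tau$ and $|B_\tau|<N'$, toss a coin:
   - With probability $\min\{1,\epsilon k\tau/(dg)\}$, append $e$ to $A_\tau$. Otherwise put it in $B_\tau$.

After the deletions, run SIEVE with $M$ computed from $H\setminus D$. For the threshold $\tau$, use the list $C_\tau$ consisting of $A_\tau$ followed by $B_\tau\cup H$.

---

**Theorem 2** *COIN-STREAMING makes one pass and has the following guarantees.*

- *The output $S\subseteq V\setminus D$ satisfies $|S|\le k$ and $\mathbb E[f(S)]\ge(\frac12-\delta)\mathrm{OPT}$.*
- *It stores $O(k\log k/\delta+d\log k/\delta^3)$ elements.*
- *It makes $O(|V|\log k/\delta)$ queries during the stream and $O(d\log k/\delta^3)$ afterwards.*

**Proof** The value $h$ never decreases, so $O(\log k/\epsilon)$ pairs are stored at any time. All weights in $A_\tau$ are at least $\tau$, so $|A_\tau|\le k$. The scan is known to take all of $A_\tau\setminus D$, so it need not test these elements. The bounds on memory and queries follow.

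Assume $\mathrm{OPT}>0$ and fix $\tau=\tau^*$, which SIEVE tries as before. Any $d+1$ elements include a survivor, so $h\le\mathrm{OPT}\le4k\tau$ throughout. Thus the pair for $\tau$ is never discarded. Moreover, every weight is at most $4k\tau$, so $f(A_\tau)\le5k\tau$.

Put $\lambda=\epsilon k\tau/d$. A coin for an element of gain $g$ adds expected weight $\min\{g,\lambda\}$. Therefore $\mathbb E[w(A_\tau\cap D)]\le d\lambda=\epsilon k\tau$. Only coins with $g>\lambda$ can reject, and each of them adds expected weight exactly $\lambda$. So $\lambda\,\mathbb E|B_\tau|\le5k\tau$, and Markov's inequality gives $\Pr[|B_\tau|=N']\le\epsilon$.

Suppose that the stream ends with $|B_\tau|<N'$. If $f(A_\tau)<k\tau$, then every $e\notin C_\tau$ had gain below $\tau$ when it left $H$. This includes the case $\tau>h$, since $h\ge f(\{e\})$. So Lemma 1 applies with $P=A_\tau$, and
$$\mathbb E[f(S)]\ge(1-\epsilon)k\tau-\epsilon k\tau\ge\tfrac{(1-2\epsilon)(1-\epsilon)}{2}\,\mathrm{OPT}\ge\big(\tfrac12-\delta\big)\mathrm{OPT}.\qquad∎$$

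### 4.3 Distributed Algorithm

Break all ties in COIN-GREEDY by a fixed order on $V$. Give each element $e$ an independent uniform number $r_e\in[0,1]$, and let its coin accept when $r_e$ is at most the prescribed probability. Given these numbers, the list $C(X)$ returned on a ground set $X\subseteq V$ is a function of $X$.

---
**Algorithm 4:** COIN-DISTRIBUTED

1. Send each element independently to a uniformly random one of $m$ machines. Machine $i$ receives $V_i$ and returns $C(V_i)$.
2. After the deletions, run SIEVE on $C(V_1)\setminus D$ to get $S^1$, and run GREEDY on $\bigcup_iC(V_i)\setminus D$ to get $T$.
3. Return the better of $S^1$ and $T$.

---

**Theorem 3** *COIN-DISTRIBUTED keeps a core-set of $O(m(k+d\log k/\delta^2))$ elements. With $\beta=1-1/e$, its output $S\subseteq V\setminus D$ satisfies $|S|\le k$ and*
$$\mathbb E[f(S)]\ge\frac{1-2\delta}{2+1/\beta}\,\mathrm{OPT}\ge(0.279-\delta)\,\mathrm{OPT}.$$

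**Proof** The size bound follows from Theorem 1. For the value, we first check that elements which are not stored have no effect.

**Lemma 3** *If $o\notin C(X\cup\{o\})$ for every $o\in Y$, then the runs on $X$ and $X\cup Y$ are identical.*

**Proof** Regard $H$ as chosen one element at a time. Each step then picks the first available element in an order on $V$ determined by the previous steps. For $o\in Y$, the run on $X\cup\{o\}$ never picks $o$, so it equals the run on $X$. Hence every pick of that run precedes $o$, and the run ends with $|A|=k$ or $|B|=N$. As this holds for all $o\in Y$, the run on $X\cup Y$ makes the same picks and ends at the same step. ∎

Define
$$Y=\{o\in S^*:o\notin C(V_1\cup\{o\})\},\qquad Z=S^*\cap\textstyle\bigcup_iC(V_i).$$
The set $V_i\cup\{o\}$ has the same distribution for every $i$, and it is independent of where $o$ is sent. So $\Pr[o\in Z]=1-\Pr[o\in Y]$ for each $o\in S^*$. Order $S^*$ arbitrarily and let $w^*$ denote its weights. By (1), $f(X)\ge w^*(X)$ for every $X\subseteq S^*$. Therefore
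$$\mathbb E[f(Y)]+\mathbb E[f(Z)]\ge w^*(S^*)=\mathrm{OPT}.\tag{3}$$

By Lemma 3, the run of machine 1 is also the run on $V_1\cup Y$, where the optimum after deletion is at least $f(Y)$. Inequality (2) holds run by run, so it does not matter that $Y$ depends on the coins. It gives $f(S^1)+L\ge\frac{1-\epsilon}2f(Y)$ unless machine 1 overflows, where $L$ is that machine's deleted weight.

Apply Lemma 2 conditionally on $V_1$, whose optimum after deletion is at most $\mathrm{OPT}$. Since $f(Y)\le\mathrm{OPT}$, we get
$$\mathbb E[f(S^1)]\ge\tfrac{1-\epsilon}2\big(\mathbb E[f(Y)]-\epsilon\,\mathrm{OPT}\big)-3\epsilon\,\mathrm{OPT}\ge\tfrac12\mathbb E[f(Y)]-\delta\,\mathrm{OPT}.$$
Also $f(T)\ge\beta f(Z)$ by the guarantee of Nemhauser et al. (1978). Substituting both bounds into (3) gives $(2+1/\beta)\,\mathbb E[f(S)]\ge(1-2\delta)\mathrm{OPT}$. ∎

As in Kazemi et al. (2017), one more compression removes the dependence on $m$.

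**Corollary 1** *Running COIN-GREEDY with fresh coins on $\bigcup_iC(V_i)$ gives a core-set of size $O(k+d\log k/\delta^2)$, from which SIEVE obtains expected value at least $(0.139-\delta)\mathrm{OPT}$.*

**Proof** By Theorem 3, the optimum of this union after deletion has expectation at least $(0.279-\delta)\mathrm{OPT}$. Apply Theorem 1 conditionally on the union, and use $(\frac12-\delta)(0.279-\delta)\ge0.139-\delta$. ∎

## 5. Conclusion

We proved the main theorem on deletion-robust core-sets without buckets, pools or importance sampling. Deletions cost the threshold scan at most the weight of the deleted elements that were accepted. One coin per element keeps that weight small, and a harmonic sum counts the spares. The same method covers the streaming and distributed settings, with a better constant in the latter.
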